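# Noise Thresholds for Efficient Low Rank Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Rank Phase Retrieval (LRPR) asks for an $n\times q$ matrix of rank $r$, given $m$ phaseless Gaussian measurements of each column. The known stability guarantee requires the relative noise level $\epsilon$ to decay with $r$, although standard phase retrieval tolerates constant $\epsilon$. We show that such a decay is statistically unnecessary but computationally real. Put $\epsilon_\ell=r^{-1/2}(m/r)^{(\ell-1)/2}$. For every fixed $\ell$, we give a polynomial-time algorithm that reaches any prescribed constant accuracy from $O((nr^2)^\ell\log n)$ columns when $\epsilon\lesssim\min(1,\epsilon_\ell)$. Conversely, if $\epsilon_\ell$ is polynomially small and $\epsilon$ exceeds it by a polylogarithmic factor, then low-degree polynomials and statistical query algorithms need $n^{\ell+1}/\mathrm{poly}(m)$ columns. The number of columns needed therefore steps through $n,n^2,n^3,\dots$ as the noise grows. When $m=r^{1+o(1)}$, all the steps occur at $\epsilon=r^{-1/2+o(1)}$, and beyond this level no polynomial number of columns suffices for these algorithms.

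## I. Introduction

Phase retrieval (PR) from Gaussian measurements is stable under bounded noise. From $O(n)$ measurements, efficient algorithms estimate a vector in $\mathbb R^n$ even when the noise is a small constant fraction of the signal and follows no statistical model [6], [7].

LRPR reduces the number of measurements per signal by recovering many signals that share a low-dimensional subspace [2], [3]. Nayer and Vaswani [1] proved that it is also stable under bounded noise. Their result, however, needs the relative noise to decrease polynomially with the rank, and this restriction enters only through the initialization. We ask whether the rank really limits the noise that can be tolerated, and whether collecting more columns removes the limit.

### A. The Noisy LRPR Problem and Notation

*1) The problem:* Let $X^*=[x_1^*,\dots,x_q^*]\in\mathbb R^{n\times q}$ have known rank $r\le n/2$ and nonzero columns. We observe independent standard Gaussian matrices $A_k=[a_{1k},\dots,a_{mk}]\in\mathbb R^{n\times m}$ and
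$$
y_{ik}=|\langle a_{ik},x_k^*\rangle|+v_{ik},\qquad |v_{ik}|\le\epsilon\|x_k^*\|,\qquad i\in[m],\ k\in[q].\tag{1}
$$
The noise is otherwise arbitrary, and may depend on $X^*$ and on all the $A_k$. With $\mathrm{Dist}(x,x')=\min_\pm\|x\pm x'\|$, we measure error by
$$
\mathrm{Err}(\hat X)=\frac1q\sum_k\frac{\mathrm{Dist}(x_k^*,\hat x_k)^2}{\|x_k^*\|^2}.
$$
If $X^*$ has condition number $\kappa$ and $\mu$-incoherent right singular vectors, as assumed in [1], the squared relative Frobenius error up to column signs is at most $\kappa^2\mu^2\,\mathrm{Err}(\hat X)$.

*2) Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A basis matrix has orthonormal columns. A quantity is *negligible* if it is $m^{-\omega(1)}$. Constants $c,C$ may change between uses. The noise thresholds are
$$
\epsilon_\ell:=\frac1{\sqrt r}\Big(\frac mr\Big)^{(\ell-1)/2},\qquad \ell=1,2,\dots
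$$

### B. Contributions, Existing Work, and Related Problems

*1) Contributions:* We give an efficient algorithm for noise below $\epsilon_\ell$ that uses about $n^\ell$ columns (Theorem 2.1). We also construct noise just above $\epsilon_\ell$ for which low-degree polynomials and statistical query (SQ) algorithms need about $n^{\ell+1}$ columns (Theorem 2.3). The thresholds match up to logarithmic factors, and the column counts match up to factors polynomial in $m$. Exhaustive search sees none of these thresholds (Proposition 2.2).

*2) Existing work:* To our knowledge, [1, Theorem 4.1] is the best guarantee for LRPR with bounded noise. It assumes $\|v_k\|\le c\kappa^{-4}r^{-2}\|x_k^*\|$. For an initialization of constant accuracy, [1, Appendix C] allows $\|v_k\|\le c\kappa^{-2}r^{-1}\|x_k^*\|$. These are special cases of (1), with $\epsilon$ of order $r^{-2}$ and $r^{-1}$. The faster algorithm of [4] is analyzed without noise, and [5] treats linear measurements with independent Gaussian noise. We know of no earlier lower bound on the noise tolerance of efficient LRPR algorithms.

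*3) Related problems:* The closest result in spirit is due to d'Orsi, Kothari, Novikov and Steurer [8]. They show that small entrywise perturbations make sparse PCA computationally harder, and pair sum-of-squares algorithms with low-degree lower bounds. Deriving hardness from moment matching in a hidden subspace goes back to [9]. Its version conditional on labels is developed for multi-index models in [10]. We use this framework, with the standard correlation arguments of [11], [12].

The new difficulty here is the moment matching itself. It must hold conditionally on all $m$ measurements of a column. These measurements may be changed only slightly, and together with the column space they still determine the column approximately. Our construction borrows the genus expansion of Gaussian matrix integrals [18] and the inverse Ornstein–Uhlenbeck operator from the Malliavin–Stein method [19].

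### C. Organization

Sec. II gives the algorithm, the results and a discussion. Secs. III and IV derive the upper and lower bounds from lemmas, which are proved in Appendices A and B. Sec. V concludes.

## II. The Algorithm and the Noise Thresholds

### A. The algorithm

Let $P$ be a symmetric $n\times n$ matrix of indeterminates. A *pseudo-expectation* of level $\ell$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $P$ of degree at most $2\ell$ that

- maps $1$ to $1$,
- is nonnegative on squares, and
- vanishes on multiples of $\operatorname{tr}P-r$ and of the entries of $P^2-P$.

Evaluation at a rank-$r$ projection is an example. Optimizing over pseudo-expectations is a semidefinite program of size $n^{O(\ell)}$ [14].

**Algorithm 1 (level $\ell$).** Let $f(u)=\min(\max(u,0),1)$ and $H_{ik}=a_{ik}a_{ik}^\top-I$.

1. Choose disjoint sets $B_0,\dots,B_\ell\subset[m]$ of size $p=\lfloor m/(\ell+1)\rfloor$.
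2. Set $\nu_k=\sqrt{\pi/2}\,p^{-1}\sum_{i\in B_0}y_{ik}$, and $Y_{ks}=p^{-1}\sum_{i\in B_s}f(y_{ik}/\nu_k)H_{ik}$ for $s\in[\ell]$.
3. Find a pseudo-expectation maximizing $\mathrm{Obj}(\tilde{\mathbb E})=q^{-1}\sum_k\tilde{\mathbb E}\operatorname{tr}(PY_{k1}PY_{k2}\cdots PY_{k\ell})$.
4. Let $Q$ contain the top $2r$ eigenvectors of $\tilde{\mathbb E}P$.
5. Let $u_k$ maximize $u^\top Y_{k1}u$ over unit vectors in $\mathrm{range}(Q)$. Output $\hat x_k=\nu_ku_k$.

Step 3 need only be solved to a small constant additive error. For $\ell=1$ it is solved by the top $r$ eigenvectors of $\sum_kY_{k1}$, a variant of the spectral initialization of [3].

### B. Guarantees and lower bound

**Theorem 2.1 (Efficient recovery).** *Fix $\ell\ge1$ and $\delta\in(0,1)$. There are $c,C$, depending only on $\ell$ and $\delta$, with the following property. Suppose that $m\ge C\max(r,\log q)$, that $\epsilon\le c\min(1,\epsilon_\ell)$, and that*
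$$
mq\ge Cnr^2\quad\text{if }\ell=1,\qquad\qquad q\ge C(nr^2)^\ell\log n\quad\text{if }\ell\ge2.
$$
*Then, for each $X^*$, with probability at least $0.99$, Algorithm 1 achieves $\mathrm{Err}(\hat X)\le\delta$ simultaneously for all noise satisfying (1).*

No assumption on incoherence or conditioning is needed. Without a limit on running time, the noise tolerance does not depend on $r$.

**Proposition 2.2 (Exhaustive search).** *Take $\ell=1$, and replace steps 3 and 4 by maximizing $\sum_k\lambda_{\max}(Q^\top Y_{k1}Q)$ over $n\times2r$ basis matrices. Then the conclusion of Theorem 2.1 holds whenever $m\ge C\max(r,\log q)$, $mq\ge Cnr$ and $\epsilon\le c$.*

For the lower bound, let $U$ be a uniformly random $n\times r$ basis matrix. Let $x_k^*=Ub_k$, with the $b_k$ independent and uniform on the unit sphere. For $q\ge Cr$, this matrix has $\kappa,\mu\le2$ with high probability.

A *noise rule* draws $y_k$ from a fixed conditional law given $(A_k^\top U,b_k)$, independently for each column. Let $\mathbb P_U$ be the resulting law of one pair $(A_k,y_k)$. Let $\mathbb Q$ be the product of its two marginals, which does not depend on $U$.

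An SQ algorithm adaptively submits functions of $(A_k,y_k)$ with values in $[-1,1]$. It receives their means under $\mathbb P_U$ up to a tolerance $t$. This models access to about $t^{-2}$ columns.

**Theorem 2.3 (Lower bound).** *Fix $\ell\ge1$ and $\eta>0$. There is $C=C(\ell,\eta)$ with the following property. Let $m\to\infty$ with $r\le m\le n\le m^{O(1)}$, and suppose that*
$$
\epsilon_\ell\le m^{-\eta},\qquad\epsilon\ge\epsilon_\ell\log^Cm .
$$
*Then some noise rule satisfies (1) almost surely and has both of the following properties.*

*(a) Let $q=o\big((n/(mr))^{\ell+1}\big)$. Let $F$ be any polynomial of degree at most $r$ in $A_1,\dots,A_q$ whose coefficients are square-integrable functions of $y_1,\dots,y_q$. Then*
$$
\big|\mathbb E_U\mathbb E_{\mathbb P_U^{\otimes q}}F-\mathbb E_{\mathbb Q^{\otimes q}}F\big|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q^{\otimes q}}F}.
$$

*(b) Let $(Cm^2\log m/n)^{(\ell+1)/2}\le t\le1$. For any SQ algorithm that makes at most $e^m$ queries of tolerance $t$ and outputs a unit vector $u$, there are valid answers for which $\mathbb E\|U^\top u\|^2=o(1)$.*

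Substituting power laws into the two theorems gives the following. Here "needed" refers to the two models of Theorem 2.3.

**Corollary 2.4.** *Let $r\to\infty$ and $r\le m\le n\le r^{O(1)}$.*

*(i) Let $m=r^{1+\gamma}$ and $\epsilon=cr^{-\alpha}$, where $\gamma>0$, $0\le\alpha<1/2$, and $c$ is a small constant. If $(1-2\alpha)/\gamma$ is not an integer, the number of columns needed and sufficient for efficient recovery is, up to factors polynomial in $m$,*
$$
n^{\,1+\lceil(1-2\alpha)/\gamma\rceil}.
$$

*(ii) If $m=r^{1+o(1)}$, $n\ge r^{2+\eta}$ and $\epsilon\ge r^{-1/2+\eta}$, then more than $n^N$ columns are needed for every fixed $N$.*

For example, $m=r^{1.4}$ gives four regimes.

| Noise level $\epsilon$ | below $r^{-0.5}$ | $r^{-0.5}$ to $r^{-0.3}$ | $r^{-0.3}$ to $r^{-0.1}$ | $r^{-0.1}$ to $c$ |
|---|---|---|---|---|
| Columns, efficient | $n$ | $n^2$ | $n^3$ | $n^4$ |
| Columns, exhaustive | $n$ | $n$ | $n$ | $n$ |

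### C. Discussion

*1) Where the thresholds come from:* The first threshold has a simple explanation. Consider the measurements
$$
y_{ik}=|\langle a_{ik},x_k^*\rangle|\cdot\frac{\sqrt r}{\|U^\top a_{ik}\|}.\tag{2}
$$
This is a gain error of order $r^{-1/2}$. It makes $y_{ik}$ independent of $\|U^\top a_{ik}\|$. After averaging over $b_k$, the correlation between these two quantities is all that spectral initialization uses.

The later thresholds come from correlations within a column. Restricted to $\mathrm{range}(U)$, each $Y_{ks}$ is a rank-one signal of constant size plus a fluctuation of norm about $\sqrt{r/m}$. The signal contributes a constant to the trace in step 3. The noise can move one factor by about $\epsilon$ along any direction of unit Frobenius norm. The product of the other factors has Frobenius norm about $1+1/\epsilon_\ell$. So the trace should remain informative until $\epsilon\approx\min(1,\epsilon_\ell)$.

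*2) Comparison with [1]:* With the $O(nr^2)$ measurements used there for a constant-accuracy initialization, we raise the tolerated noise from order $r^{-1}$ to order $r^{-1/2}$. Theorem 2.3 with $\ell=1$ shows that this exponent is the best possible in our two models when the number of columns is linear in $n$. The lower bound also applies if noise is measured by $\|v_k\|/(\sqrt m\|x_k^*\|)$, since (1) bounds this ratio by $\epsilon$.

*3) Scope:* Theorem 2.1 gives a prescribed average accuracy $\delta$. It does not give the convergence down to the noise level that [1] proves under its stronger hypothesis. Theorem 2.3 is unconditional, but concerns restricted models of computation. These do not capture every efficient algorithm; see, for example, [13].

## III. Proving Theorem 2.1

### A. Lemmas needed

Algorithm 1 commutes with rescaling of the columns, so assume $\|x_k^*\|=1$. In this section and in Appendix A, constants depend only on $\ell$. Let $\tau$ be a small number to be chosen in terms of $\ell$ and $\delta$. A superscript $0$ denotes a quantity computed without noise.

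If $m\ge C\tau^{-2}\log(2q)$, then $\max_k|\nu_k^0-1|\le\tau$ with probability at least $0.999$. We condition on the measurement vectors in $B_0$ and assume this event. For a standard Gaussian scalar $z$,
$$
\mathbb EY_{ks}^0=\beta_kx_k^*x_k^{*\top},\qquad\beta_k=\mathbb E\big[f(|z|/\nu_k^0)(z^2-1)\big].
$$
The map $(y,\nu)\mapsto f(y/\nu)$ is Lipschitz on $\nu\ge1/2$. Hence $|\beta_k-\beta|\le C\tau$, where $\beta=\mathbb E[|z|\mathbf 1_{|z|\le1}]>0$. For the same reason, the noise changes each weight $f(y_{ik}/\nu_k)$ by at most $C\epsilon$. Put $E_k=Y_{k1}-\beta_kx_k^*x_k^{*\top}$.

**Lemma 3.1.** *Suppose $mq\ge C(n+q)r$. With probability at least $0.999$, for all noise satisfying (1) and all $Q\in\mathbb R^{n\times2r}$ with $\|Q\|\le1$,*
$$
\frac1q\sum_k\|Q^\top E_kQ\|\le C\Big(\epsilon+\sqrt{\tfrac{(n+q)r}{mq}}\Big),\qquad
\Big|\frac1q\sum_k\operatorname{tr}(Q^\top E_kQ)\Big|\le C\sqrt r\Big(\epsilon+\sqrt{\tfrac{nr}{mq}}\Big).
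$$

For $w\in[-1,1]^m$, let $N_{ks}(w)=p^{-1}\sum_{i\in B_s}w_iH_{ik}$. The sensitivity of column $k$ is
$$
F_k(\tilde{\mathbb E})=\max_w\big|\tilde{\mathbb E}\operatorname{tr}\big(PN_{k1}(w)\cdots PN_{k\ell}(w)\big)\big|.
$$

**Lemma 3.2.** *If $p\ge r$, every fixed pseudo-expectation satisfies $\mathbb EF_k(\tilde{\mathbb E})\le C(1+1/\epsilon_\ell)$.*

**Lemma 3.3.** *Suppose $p\ge r$ and $\Delta:=\sqrt{(nr^2)^\ell\log n/q}\le1$. With probability at least $0.999$, all pseudo-expectations satisfy*
$$
\frac1q\sum_kF_k(\tilde{\mathbb E})\le C(1+1/\epsilon_\ell),\qquad
\Big|\mathrm{Obj}^0(\tilde{\mathbb E})-\frac1q\sum_k\beta_k^\ell\,\tilde{\mathbb E}(x_k^{*\top}Px_k^*)^\ell\Big|\le C\Delta .
$$

*Brief proof sketch:* Lemma 3.2 is the main step. We expand a high moment of the trace by Wick's formula and show that each term is largest when $\tilde{\mathbb E}$ is evaluation at a true projection. This reduces the problem to a product of $r\times r$ Wishart matrices. The other two lemmas use nets and matrix concentration.

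### B. Proof of Theorem 2.1 and Proposition 2.2

Write $s_k=x_k^{*\top}Px_k^*$. Modulo the constraints, $s_k=\|Px_k^*\|^2$ and $1-s_k=\|(I-P)x_k^*\|^2$. So $s_k^\ell$ and $s_k^j(1-s_k)$, for $j<\ell$, are sums of squares of degree at most $2\ell$. It follows that
$$
0\le\tilde{\mathbb E}s_k^\ell\le\tilde{\mathbb E}s_k\le1.\tag{3}
$$
The same identities give $0\preceq\tilde{\mathbb E}P\preceq I$. This matrix has trace $r$, so it is a convex combination of rank-$r$ projections.

With suitable constants in the theorem, all pseudo-expectations satisfy
$$
\Big|\mathrm{Obj}(\tilde{\mathbb E})-\frac{\beta^\ell}q\sum_k\tilde{\mathbb E}s_k^\ell\Big|\le C\tau.\tag{4}
$$
For $\ell=1$, this follows from the second bound of Lemma 3.1. For $\ell\ge2$, replacing $Y_{ks}$ by $Y^0_{ks}$ one factor at a time gives $|\mathrm{Obj}-\mathrm{Obj}^0|\le C\epsilon\, q^{-1}\sum_kF_k$, and Lemma 3.3 applies.

Evaluation at the projection onto $\mathrm{range}(X^*)$ has $s_k=1$ for all $k$. By (3) and (4), the maximizer therefore has $q^{-1}\sum_k\tilde{\mathbb E}s_k\ge1-C\tau$. The eigenvalues of $\tilde{\mathbb E}P$ beyond the first $2r$ are at most $1/2$, so
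$$
\frac1q\sum_k\|(I-QQ^\top)x_k^*\|^2\le\frac2q\sum_k(1-\tilde{\mathbb E}s_k)\le C\tau .
$$
By the choice of $u_k$,
$$
\beta_k\langle u_k,x_k^*\rangle^2\ge\beta_k\|Q^\top x_k^*\|^2-2\|Q^\top E_kQ\|.
$$
The first bound of Lemma 3.1 now gives $q^{-1}\sum_k(1-\langle u_k,x_k^*\rangle^2)\le C\tau$. Finally, $\mathrm{Dist}(u_k,x_k^*)^2\le2(1-\langle u_k,x_k^*\rangle^2)$ and $|\nu_k-1|\le C\tau$. Thus $\mathrm{Err}(\hat X)\le C\tau\le\delta$.

For Proposition 2.2, optimality gives $\sum_ku_k^\top Y_{k1}u_k\ge\sum_kx_k^{*\top}Y_{k1}x_k^*$. Applying the first bound of Lemma 3.1 to both sides gives the same conclusion. ∎

## IV. Proving Theorem 2.3

### A. The moment-matching lemma

Let $G$ be an $m\times r$ standard Gaussian matrix with first column $z$. For a polynomial $\Phi$, put $\bar\Phi(G)=\mathbb E_{S,O}\Phi(SGO)$. Here $S$ is a uniform diagonal sign matrix and $O$ is a uniform orthogonal matrix.

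**Lemma 4.1.** *Under the hypotheses of Theorem 2.3, there is a nonnegative random vector $y$, jointly distributed with $G$, such that:*

*(i) $\|y-|z|\|_\infty\le\epsilon/2$ except with negligible probability;*

*(ii) $\mathbb E[\bar\Phi(G)h(y)]$ is negligible, uniformly over functions $|h|\le1$ and normalized Hermite monomials $\Phi$ of degrees $1,\dots,2\ell$.*

*Brief proof sketch:* The invariant moments of $G$ given $y$ are indexed by multigraphs on the rows. The largest contributions come from disjoint unions of cycles. To cancel them, we bias the noise in some rows by polynomials in other rows, and the required bias has size $\epsilon_\ell$. The biases interact, but a genus count shows that their interaction has size only $\epsilon_\ell^2$. It can therefore be absorbed by a fixed-point iteration. A final linear correction, using rows not yet involved, removes the remaining error.

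### B. Proof of Theorem 2.3

*The noise rule.* Take $y$ from Lemma 4.1. Replace it by $|z|$ on the exceptional event in (i), and round it to multiples of $1/m$. Now $\|y-|z|\|_\infty\le\epsilon$ always, and (ii) still holds.

Given $(A^\top U,b)$, draw $S$ uniformly, and draw $O$ uniformly subject to $Oe_1=b$. Then draw $y$ conditionally on $G=SA^\top UO$. Since $|z|=|A^\top Ub|$, this rule satisfies (1). Since $(G,y)$ is independent of $(S,O)$, we have $\mathbb E[\Phi(A^\top U)h(y)]=\mathbb E[\bar\Phi(G)h(y)]$.

*Correlations.* Expand $L_U=d\mathbb P_U/d\mathbb Q$ in Hermite polynomials of $A$. Only polynomials in $A^\top U$ that are invariant under $S$ and $O$ occur. By the first fundamental theorem for the orthogonal group, these are spanned by Wick-ordered products of inner products of rows.

Thus odd degrees vanish. In degree $2j$ there is a spanning set indexed by multigraphs on $[m]$ with $j$ edges and all degrees even. Such a graph is a union of closed walks, so there are at most $(2m)^j$ of them.

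Let $L_{U,j}$ be the component of degree $2j$, and let $\lambda_j$ be its squared norm in $L^2(\mathbb Q)$. Then $\lambda_j=\sum_\Phi\mathbb E(\mathbb E[\Phi(A^\top U)\mid y])^2$ for any orthonormal basis of that degree. Each invariant basis element contributes at most $1$, so $\lambda_j\le(2m)^j$.

For $1\le j\le\ell$, use the basis of Hermite monomials instead. There are polynomially many. Each conditional expectation has negligible $L^1$ norm by (ii), and bounded $L^4$ norm. Hence $\lambda_j$ is negligible.

The Gaussian correlation formula for Hermite polynomials gives
$$
|\langle L_{U,j},L_{U',j}\rangle_{\mathbb Q}|\le\lambda_j\|U^\top U'\|^{2j}.\tag{5}
$$
For independent uniform $U,U'$, concentration on the sphere and a net give
$$
\Pr\{\|U^\top U'\|^2>C(r+s)/n\}\le e^{-s}.\tag{6}
$$

*Part (a).* By (6), $\mathbb E\|U^\top U'\|^{2j}\le(Cr/n)^j$ for $j\le r$. The square of the best constant in (a) is therefore
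$$
\sum_{0<j_1+\dots+j_q\le r/2}\mathbb E_{U,U'}\prod_k\langle L_{U,j_k},L_{U',j_k}\rangle_{\mathbb Q}\le\Big(1+\sum_{j\ge1}\lambda_j(Cr/n)^j\Big)^q-1 .
$$
The hypothesis on $q$ forces $mr/n\to0$. So the inner sum is $O((mr/n)^{\ell+1})$ plus a negligible term, and the right side is $o(1)$.

*Part (b).* Replace $y$ by $0$ when $\|y\|_\infty>m$. This changes the mean of any query negligibly and preserves the bounds above. Now $y$ takes at most $N=(m^2+1)^m$ values, so $\|L_U\|_{L^2(\mathbb Q)}^2\le N$.

Draw $M=m^{3m}$ independent copies $U_1,\dots,U_M$ of $U$. By (5) and (6), with probability $1-o(1)$ all distinct pairs satisfy $|\langle L_{U_a}-1,L_{U_{a'}}-1\rangle_{\mathbb Q}|\le t^2/8$.

Suppose that the mean of a query exceeds its $\mathbb Q$-mean by $t/2$ for $M'$ of these matrices. Averaging over them and applying Cauchy–Schwarz gives $t^2/4\le t^2/8+N/M'$, so $M'\le8N/t^2$. The same holds for deviations of the other sign.

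Consequently, answering every query by its $\mathbb Q$-mean is valid for all but $16e^mN/t^2=o(M)$ of the matrices. Take $U=U_a$ for a uniform index $a$. The output produced by those answers is independent of $U$. Hence $\mathbb E\|U^\top u\|^2\le r/n+o(1)=o(1)$. ∎

*Remark.* The testing problem in (a) is no harder than recovery under the conditions of Proposition 2.2. Given $\hat X$, let $Q$ contain its top $2r$ left singular vectors, and compute $q^{-1}\sum_k\lambda_{\max}(Q^\top Y_{k1}Q)$. If $\mathrm{Err}(\hat X)$ is small, Lemma 3.1 shows that this exceeds $\beta/2$. Under $\mathbb Q$, the proof of that lemma applies conditionally on the $y_k$ with $\beta_k=0$, and bounds it by $\beta/4$ for every $Q$.

## V. Conclusions

The rank does limit the bounded noise that LRPR can tolerate, but the limit is computational. For low-degree and SQ algorithms, each time the noise crosses a threshold $r^{-1/2}(m/r)^{(\ell-1)/2}$, the required number of columns gains a factor of $n$. It remains open to determine the factors polynomial in $m$, and to reach error $O(\epsilon)$ throughout each regime.

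## References

[1] S. Nayer and N. Vaswani, "Sample-efficient low rank phase retrieval," *IEEE Trans. Inf. Theory*, 2021; arXiv:2006.06198.

[2] N. Vaswani, S. Nayer, and Y. C. Eldar, "Low-rank phase retrieval," *IEEE Trans. Signal Process.*, 2017.

[3] S. Nayer, P. Narayanamurthy, and N. Vaswani, "Provable low rank phase retrieval," *IEEE Trans. Inf. Theory*, 2020.

[4] S. Nayer and N. Vaswani, "Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections," *IEEE Trans. Inf. Theory*, 2023.

[5] A. P. Singh and N. Vaswani, "Noisy low rank column-wise sensing," arXiv:2409.08384.

[6] Y. Chen and E. J. Candès, "Solving random quadratic systems of equations is nearly as easy as solving linear systems," *Comm. Pure Appl. Math.*, 2017.

[7] H. Zhang, Y. Zhou, Y. Liang, and Y. Chi, "A nonconvex approach for phase retrieval: Reshaped Wirtinger flow and incremental algorithms," *J. Mach. Learn. Res.*, 2017.

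[8] T. d'Orsi, P. K. Kothari, G. Novikov, and D. Steurer, "Sparse PCA: Algorithms, adversarial perturbations and certificates," *FOCS*, 2020.

[9] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[10] I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren, "Algorithms and SQ lower bounds for robustly learning real-valued multi-index models," arXiv:2505.21475.

[11] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, 2017.

[12] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[13] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594.

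[14] B. Barak and D. Steurer, "Sum-of-squares proofs and the quest toward optimal algorithms," *Proc. ICM*, 2014.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge, 2018.

[16] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," *High Dimensional Probability VII*, 2016.

[17] S. Janson, *Gaussian Hilbert Spaces*, Cambridge, 1997.

[18] S. K. Lando and A. K. Zvonkin, *Graphs on Surfaces and Their Applications*, Springer, 2004.

[19] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge, 2012.

## Appendix A. Proofs of the Lemmas in Sec. III

### A. Proof of Lemma 3.1

If $\|M\|_F\le1$, then $\langle M,H_{ik}\rangle$ has bounded sub-exponential norm. Consider a family of at most $e^t$ tuples $(M_1,\dots,M_q)$ of such matrices, where $1\le t\le pq$. With probability at least $0.9995$, every tuple satisfies
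$$
\Big|\frac1q\sum_k\langle M_k,E_k\rangle\Big|\le C\Big(\sqrt{\frac t{pq}}+\epsilon\Big).
$$
For the noise-free part of $E_k$, this follows from Bernstein's inequality [15, Theorem 2.8.1] and a union bound. The noisy part is at most $C\epsilon\max_w|(pq)^{-1}\sum_{k}\sum_{i\in B_1}w_{ik}\langle M_k,H_{ik}\rangle|$, where $w$ ranges over $2^{pq}$ sign vectors. A union bound that includes these vectors bounds the maximum by $C$.

Now replace $Q^\top E_kQ$ by $Q^\top E_kQ'$ in the lemma. Both left sides become seminorms in each of $Q$ and $Q'$. At the cost of a factor $2$, we may restrict $Q,Q'$ to a $1/4$-net of the operator-norm ball, of size at most $9^{2nr}$.

For the second bound, take $M_k=QQ'^\top/\sqrt{2r}$, so that $t=Cnr$. For the first, take $M_k=Qh_kh_k'^\top Q'^\top$, with $h_k,h'_k$ in a $1/4$-net of the unit ball of $\mathbb R^{2r}$. Then $t=C(n+q)r$. ∎

### B. Proof of Lemma 3.2

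Fix $w$, put $t=2p$, and let $Z_w=\tilde{\mathbb E}\operatorname{tr}(PN_{k1}(w)\cdots PN_{k\ell}(w))$. This is multilinear in $w$, so the maximum is attained at one of $2^{\ell p}$ sign vectors. Hence $\mathbb EF_k\le2^{\ell/2}\max_w\|Z_w\|_{L^t}$.

*1) Reduction to a true projection:* Let $\tilde{\mathbb E}_t$ be the tensor power of $\tilde{\mathbb E}$, acting on variables $P_1,\dots,P_t$. Tensor products of positive semidefinite forms are positive semidefinite. So $\tilde{\mathbb E}_t$ is nonnegative on squares of polynomials of degree at most $\ell$ in each $P_j$.

Expand $\mathbb EZ_w^t$ by Wick's formula. Each term is $p^{-t\ell}$, times a product of weights, times $\tilde{\mathbb E}_tT$. Here $T$ is a product of traces of, say, $L$ nonempty words in the $P_j$. Each $P_j$ occurs exactly $\ell$ times in $T$.

We claim that $|\tilde{\mathbb E}_tT|\le r^L$. Write $T=g\operatorname{tr}M$, with $M$ one of the words. If $M$ has one letter, then $\tilde{\mathbb E}_tT^2=r^2\tilde{\mathbb E}_tg^2$. If $M=P_jM'$, Lagrange's identity gives
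$$
\tilde{\mathbb E}_tT^2\le\tilde{\mathbb E}_t\big[g^2\|P_j\|_F^2\|M'\|_F^2\big]=r\,\tilde{\mathbb E}_t\big[g^2\|M'\|_F^2\big].
$$
Modulo the constraints, $\|M''\|_F^2-\|P_iM''\|_F^2=\|(I-P_i)M''\|_F^2$. We may therefore delete letters from $M'$ until one remains, and again obtain $\tilde{\mathbb E}_tT^2\le r^2\tilde{\mathbb E}_tg^2$. Every square used is the square of a polynomial of degree at most $\ell$ in each $P_j$. Induction and Cauchy–Schwarz prove the claim.

If all weights equal $1$ and all $P_j$ equal one true projection, each term is exactly $p^{-t\ell}r^L$. Therefore
$$
\|Z_w\|_{L^t}\le\|\operatorname{tr}(S_1\cdots S_\ell)\|_{L^t},
$$
where the $S_s$ are independent copies of $S=G^\top G/p-I_r$, with $G$ a $p\times r$ standard Gaussian matrix.

*2) The Wishart product:* Since $r\le p$ and $t=2p$, the $L^t$ norm of $\|G\|$ is at most $C\sqrt p$. Hence that of $\|S\|$ is at most $C$.

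Let $G'$ be an independent copy of $G$. The matrix $G^\top G-G'^\top G'$ has the same law as $G'^\top G+G^\top G'$. By Jensen's inequality, we may thus replace $S$ by $2G'^\top G/p$ when bounding the $L^t$ norm of any seminorm of $S$.

For fixed $B$, the $L^t$ norm of $\operatorname{tr}(G'^\top B)$ is at most $C\sqrt t\|B\|_F$. By Gaussian concentration, that of $\|G'^\top B\|_F$ is at most $\sqrt r\|B\|_F+C\sqrt t\|B\|$. Taking $B=GM$ for a fixed $M$ gives
$$
\|\operatorname{tr}(SM)\|_{L^t}\le C\|M\|_F,\qquad\big\|\,\|SM\|_F\big\|_{L^t}\le C\big(\sqrt{r/p}\,\|M\|_F+\|M\|\big).
$$
Apply the first inequality to $S_1$ and the second to $S_2,\dots,S_\ell$ in turn, ending with $\|I_r\|_F=\sqrt r$. The result is at most $C(1+\sqrt r(r/p)^{(\ell-1)/2})\le C(1+1/\epsilon_\ell)$. ∎

### C. Proof of Lemma 3.3

We use two matrix inequalities in dimension $d\ge2$ [16]. For fixed symmetric $M_j$ and independent signs or standard Gaussians $\gamma_j$,
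$$
\mathbb E\Big\|\sum\gamma_jM_j\Big\|\le C\sqrt{\log d}\,\Big\|\sum M_j^2\Big\|^{1/2}.\tag{7}
$$
For independent positive semidefinite $T_j$,
$$
\mathbb E\Big\|\sum T_j\Big\|\le2\Big\|\sum\mathbb ET_j\Big\|+C\log d\cdot\mathbb E\max_j\|T_j\|.\tag{8}
$$

Define a linear functional by $\mathcal L(M_1\otimes\dots\otimes M_\ell)=\tilde{\mathbb E}\operatorname{tr}(PM_1\cdots PM_\ell)$. It is represented by a cyclic permutation matrix times $\tilde{\mathbb E}P^{\otimes\ell}$. The latter equals $\tilde{\mathbb E}(P^{\otimes\ell})^2\succeq0$ and has trace $r^\ell$. Hence $|\mathcal L(M)|\le r^\ell\|M\|$.

For $\mathbf i\in B_1\times\dots\times B_\ell$, let $H_{\mathbf ik}=H_{i_1k}\otimes\dots\otimes H_{i_\ell k}$. Then $\mathbb EH_{\mathbf ik}^2=(n+1)^\ell I$ and $\mathbb E\max_k\|H_{\mathbf ik}\|^2\le C(n+\log q)^{2\ell}$. Since $q\ge n^\ell\log n$, (8) gives
$$
\mathbb E\Big\|\sum_kH_{\mathbf ik}^2\Big\|\le Cqn^\ell.\tag{9}
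$$

The noise-free objective is an average over $\mathbf i$ of terms $\mathcal L(q^{-1}\sum_kf_{\mathbf ik}H_{\mathbf ik})$. For each $\mathbf i$, the summands are independent and $0\le f_{\mathbf ik}\le1$. Symmetrization, (7) and (9) show that its expected uniform deviation from its mean is at most $C\Delta$.

For the sensitivities, $|F_k(\mathcal L)-F_k(\mathcal L')|^2\le p^{-\ell}\sum_{\mathbf i}((\mathcal L-\mathcal L')(H_{\mathbf ik}))^2$. Gaussian symmetrization and the Sudakov–Fernique comparison [15, Theorem 7.2.11] give
$$
\mathbb E\sup_{\mathcal L}\frac1q\sum_k(F_k-\mathbb EF_k)\le\frac{Cr^\ell}{qp^{\ell/2}}\,\mathbb E\Big\|\sum_{k,\mathbf i}\gamma_{\mathbf ik}H_{\mathbf ik}\Big\|\le C\Delta,
$$
again by (7) and (9). Lemma 3.2 and Markov's inequality finish the proof. ∎

## Appendix B. Proof of Lemma 4.1

We may assume $\epsilon=\epsilon_\ell\log^Cm$. Write the rows of $G$ as $G_i=(z_i,g_i)$, with $g_i\in\mathbb R^{r-1}$.

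For $\ell=1$, take $y_i=\sqrt r|z_i|/\|G_i\|$, as in (2). Here $r\ge m^{2\eta}$, so concentration gives (i). Each $\bar\Phi$ of degree one or two is a linear combination of the variables $\|G_i\|^2-r$. These are independent of $y$, so (ii) holds exactly.

From now on $\ell\ge2$. Then $\sqrt m/r=\epsilon_2\le\epsilon_\ell\le1$, so
$$
1/r\le m^{-1/2}.\tag{10}
$$
Implied constants depend only on $\ell$ and $\eta$, and $\|\cdot\|_2$ denotes the Gaussian $L^2$ norm. We use hypercontractivity [17]: a polynomial $F$ of degree $d$ satisfies $\|F\|_{L^t}\le(t-1)^{d/2}\|F\|_2$ for $t\ge2$. For bounded degrees, this gives
$$
\|FF'\|_2=O(\|F\|_2\|F'\|_2),\qquad\Pr\{|F|>s\|F\|_2\}\le Ce^{-cs^{2/d}}.\tag{11}
$$

We first match the moments exactly with a signed density (parts A–C). We then make the density nonnegative (part D).

### A. A signed density and its generating function

Give each row an independent, uniformly random role: *source*, *sink* or *idle*. Denote the assignment by $\omega$. Let $\xi\sim\mathcal N(0,I_m)$ be independent of $(G,\omega)$, and put
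$$
\sigma=\frac\epsilon{4\log m},\qquad\rho=\sqrt{1-\sigma^2},\qquad y=|\rho z+\sigma\xi|.
$$
We reweight the law of $(G,\omega,\xi)$ by
$$
\Lambda=\Big(1+\frac\rho\sigma\sum_i\xi_iR_i\Big)\prod_i\Big(1+\frac\rho\sigma\xi_iV_i\Big).
$$
The $V_i$ and $R_i$ will be polynomials in $G$ of bounded degree, depending on $\omega$, with four properties.

- **(P1)** $V_i=0$ unless $i$ is a sink. It involves only row $i$ and source rows, and has mean zero over $g_i$.
- **(P2)** $R_i=0$ unless $i$ is idle. It involves only idle rows.
- **(P3)** Both are odd in $z_i$ and even in every other $z_j$.
- **(P4)** For every $\omega$, $\max_i\|V_i\|_2^2+\sum_i\|R_i\|_2^2=O(\epsilon_\ell^2)$.

In particular, $\Lambda$ is multilinear in $\xi$ and $\mathbb E_\xi\Lambda=1$.

Let $\Theta$ be an $m\times r$ matrix of variables with rows $(\zeta_i,\theta_i)$. Write $\partial_i=\partial/\partial z_i$, and let $\partial_i^*=z_i-\partial_i$ be its Gaussian adjoint. Put $\partial_I^*=\prod_{i\in I}\partial_i^*$, and define
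$$
\mathcal E=\prod_ie^{\langle\theta_i,g_i\rangle-\|\theta_i\|^2/2},\qquad\mathcal B=\prod_i\cosh(\zeta_iz_i)e^{-\zeta_i^2/2},
$$
$$
\mathcal S_\omega=\sum_{I\subseteq[m]}\partial_I^*\Big(\mathcal B\,\mathbb E_g\Big[\mathcal E\prod_{i\in I}V_i\Big]\Big),\qquad\mathcal T_\omega=\sum_i\partial_i^*\big(\mathcal S_\omega\,\mathbb E_g[\mathcal ER_i]\big).
$$
For bounded $h$, put $\bar h(z)=\mathbb E_\xi h(y)$. Inserting a factor $\rho\xi_i/\sigma$ into this expectation applies $\partial_i$ to $\bar h$. Integrating by parts in $z$ therefore gives
$$
\mathbb E\big[\Lambda h(y)e^{\langle\Theta,G\rangle-\|\Theta\|_F^2/2}\big]=\mathbb E_z\big[\bar h(z)\,\mathbb E_\omega(\mathcal S_\omega+\mathcal T_\omega)\big].\tag{12}
$$
Here (P3) and the evenness of $\bar h$ allowed us to replace $e^{\zeta_iz_i}$ by $\cosh(\zeta_iz_i)$.

Set $K=\Theta\Theta^\top/r$ and $K'=K-\zeta\zeta^\top/r$, so that $K'_{ij}=\langle\theta_i,\theta_j\rangle/r$. We will expand $\mathcal S_\omega$ and $\mathcal T_\omega$ as formal series in $(K',\zeta)$, with coefficients that are polynomials in $z$.

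The *degree of row $i$* in a monomial is the number of occurrences of the index $i$. All row degrees will be even. The *order* of a monomial is half the sum of its row degrees, and we discard orders above $\ell$. A monomial $K^\Gamma$ corresponds to a multigraph $\Gamma$ on $[m]$.

Call a monomial *thin* if every row has degree $0$ or $2$. Thin graphs are disjoint unions of cycles, where loops and double edges count as cycles. Write $\mathcal F\simeq\mathcal F'$ if the coefficients of each thin monomial differ by $O(m^{-1/2})$ in norm. By (11), this relation respects products of series whose coefficients have bounded degree and norm.

Let $\Pi$ denote averaging over $\Theta\mapsto\Theta O$. It substitutes $K'=K-\zeta\zeta^\top/r$. It then replaces each monomial of degree $2j$ in $\zeta$ by its mean under $\mathcal N(0,K)$, multiplied by
$$
\frac{r^j}{r(r+2)\cdots(r+2j-2)}.
$$
Thus $\Pi$ preserves row degrees. On each sequence of row degrees it is a matrix of bounded size, equal to $\Pi_0+O(1/r)$. Here $\Pi_0$ sets $K'=K$ and averages over $\zeta\sim\mathcal N(0,K)$.

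Our goal is the identity
$$
\Pi\,\mathbb E_\omega(\mathcal S_\omega+\mathcal T_\omega)=1.\tag{13}
$$
By (12), it implies $\mathbb E[\Lambda\bar\Phi(G)h(y)]=0$ for all Hermite monomials of degrees $1,\dots,2\ell$.

For a polynomial $\psi(z)$ of mean zero, put $D_i\psi=\partial_i\mathsf N^{-1}\psi$. Here $\mathsf N=\sum_i\partial_i^*\partial_i$ multiplies each Hermite polynomial by its degree. Then
$$
\sum_i\partial_i^*D_i\psi=\psi,\qquad\sum_i\|D_i\psi\|_2^2\le\|\psi\|_2^2.\tag{14}
$$

### B. Cancelling the cycles

A *kernel* is a tuple $\phi=(\phi_1,\dots,\phi_\ell)$, where $\phi_j$ is a polynomial in $j$ variables that has mean zero and is even in each variable. Its norm is $\max_j\|\phi_j\|_2$. With $\mathbf i$ ranging over $j$-tuples of distinct rows, put
$$
[\phi]=\sum_{j\le\ell}\sum_{\mathbf i}\phi_j(z_{\mathbf i})K_{i_1i_2}K_{i_2i_3}\cdots K_{i_ji_1}.
$$
Let $H_i=g_ig_i^\top-I$. Let $\mathbf 1_{i,\mathbf i}$ indicate that $i$ is a sink and the other rows of $\mathbf i$ are sources. Given a kernel of bounded degree and norm, define
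$$
V_i=\sum_{j\le\ell}\sum_{\mathbf i\ni i}3^j\,\mathbf 1_{i,\mathbf i}\;D_i\big(\phi_j(z_{\mathbf i})\big)\;r^{-j}\operatorname{tr}(H_{i_1}\cdots H_{i_j}).
$$
This satisfies (P1) and (P3). Terms with different sets of rows are orthogonal, and each has squared norm $O(r^{-j})$. Hence $\|V_i\|_2^2=O(\sum_{j\le\ell}m^{j-1}r^{-j})=O(\epsilon_\ell^2)$, as (P4) requires.

Let $\chi$ be the kernel with $\chi_j=\frac1{2j}\prod_{s\le j}(z_s^2-1)$.

**Lemma B.1.** *For every $\omega$, each coefficient of $\mathcal S_\omega$ has norm $O(1)$. Moreover,*
$$
\Pi\,\mathbb E_\omega\mathcal S_\omega\simeq\exp[\chi+\phi+\Psi(\phi)],\qquad\Psi(\phi)=\sum_{a=2}^\ell\Psi_a(\phi,\dots,\phi).
$$
*Each $\Psi_a$ is an $a$-linear map from kernels to kernels. On kernels of bounded degree, its values have bounded degree and its norm is $O(\epsilon_\ell^2)$.*

*Proof.* *1) Diagrams:* Write the sum over $I$ as a sum over ordered $a$-tuples of distinct sinks, with weight $1/a!$, and expand each $V_i$. Draw each trace as a polygon with ordered corners, and mark the corner at its sink. Group the corners into *classes* according to the row they carry. A marked corner is alone in its class, and corners of the same polygon lie in different classes.

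The factor $\mathcal E$ shifts $g_i$ to $g_i+\theta_i$. Each corner has two legs, one for each index of $H_i$. By Wick's formula, each leg is either linked to a leg of another corner in its class, or is free and carries $\theta_i$. Links within one corner cancel against $-I$.

A *diagram* consists of the marked polygons, the classes and the links. The links join the corners into *chains*. A chain is either open, with two free legs, or closed. Each marked corner is an open chain. Each closed chain has at least two corners, all unmarked.

Suppose there are $e$ corners, $o$ open chains and $k$ closed chains. Following polygon sides and links produces $o$ open strands and some number $L$ of closed strands. An open strand contributes an inner product $\langle\theta_i,\theta_j\rangle$, and a closed strand contributes $r-1$. So the value of the diagram, apart from its factors depending on $z$ and $\omega$, is
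$$
r^{o-e}(r-1)^L\,(K')^\Gamma
$$
for a graph $\Gamma$ with $o$ edges. Since $a\le o\le\ell$, there are $O(1)$ diagrams.

*2) The genus bound:* Consider a diagram whose polygons are connected by links, and define its weight as $w=m^kr^{o-e}(r-1)^L$. Join the two free legs of every open chain. The open strands then close up into $s\ge1$ cycles.

Take a disc for each polygon and each chain. For each corner, attach a ribbon joining its polygon to its chain, with the two legs as its sides. This is a connected surface, possibly non-orientable, with $L+s$ boundary components. Capping them and using the bound $2$ on the Euler characteristic gives
$$
(a+o+k)-e+(L+s)\le2 .
$$
Also $k\le a(\ell-1)/2$, and $(m/r)^{\ell-1}=r\epsilon_\ell^2$. For $a\ge2$ we conclude that
$$
w\le(m/r)^kr^{2-a-s}\le\epsilon_\ell^a\,r^{1-a/2}\,r^{1-s}\le\epsilon_\ell^2\,r^{1-s}.\tag{15}
$$
For $a=1$ there are no links, and $w=s=1$.

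*3) Bounded coefficients:* In a general diagram, let $v\le k$ be the number of classes that contain no open chain. Given the output monomial, there are $O(m^v)$ ways to assign rows to the classes. The factors depending on $z$ and $\omega$ have norm $O(1)$. So the diagram contributes $O(m^{v-k}\prod w)$ to any coefficient, where the product runs over its connected components. By (15), this is $O(1)$.

*4) Thin coefficients:* In a thin monomial, no row of $I$ can also carry $\zeta_i$. Thus $\partial_I^*$ commutes with the relevant coefficient of $\mathcal B$. Hence $\mathbb E_\omega\mathcal S_\omega\simeq\mathcal B\mathcal F$, where $\mathcal F$ is $\mathbb E_\omega\mathcal S_\omega$ evaluated at $\zeta=0$.

In a diagram contributing to a thin monomial of $\mathcal F$, each class has at most one open chain. If some class contains two or more chains, then $v<k$, and the contribution is $O(1/m)$. If some component has $s\ge2$, the contribution is $O(1/r)$. By (10), we may discard both kinds.

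In the remaining diagrams, the classes are exactly the chains, and each component outputs one cycle. Averaging over $\omega$ gives the factor $3^{e-o-k}$. The factor depending on $z$ is the product over polygons of $\partial_i^*D_i\phi_j(z_{\mathbf i})$, where $i$ is the polygon's sink. Both factorize over components.

Sum over the rows assigned to the closed chains, and divide by $m^k$. Up to an error $O(m^{-1/2})$ in norm, this replaces the $z$-factor by its mean over those variables. Indeed, disjoint assignments are independent given the variables of the open chains, and only a fraction $O(1/m)$ of pairs of assignments overlap.

For a connected diagram, multiply this mean by $3^{e-o-k}w/a!$ and list its variables along the output cycle. The result is even in each variable. It has mean zero, because a sink variable $z_i$ occurs in only one factor, and that factor has the form $\partial_i^*(\cdot)$. So it is a kernel.

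By (14), the kernels with $a=1$ sum to $\phi$. For $a\ge2$, define $\Psi_a$ as the sum of these kernels, using one argument for each polygon. Its norm bound follows from (11) and (15).

Products of cycles that share a row are not thin. The exponential formula for labelled connected components therefore gives $\mathcal F\simeq\exp[\phi+\Psi(\phi)]$, with $K'$ in place of $K$.

Finally, $\mathcal B\simeq\exp(\frac12\sum_i(z_i^2-1)\zeta_i^2)$. Hence, as formal series,
$$
\Pi_0\mathcal B\simeq\det\big(I-K\operatorname{diag}(z_i^2-1)\big)^{-1/2}\simeq\exp[\chi].
$$
By (10), we may replace $\Pi_0$ by $\Pi$. ∎

We now choose $\phi$. Set $\phi^{(0)}=-\chi$ and $\phi^{(t+1)}=-\chi-\Psi(\phi^{(t)})$. For each fixed $t$, the degrees and norms are bounded, and
$$
\chi+\phi^{(t)}+\Psi(\phi^{(t)})=\phi^{(t)}-\phi^{(t+1)}
$$
has norm $O(\epsilon_\ell^{2t+2})$. Since $\epsilon_\ell\le m^{-\eta}$, taking $\phi=\phi^{(t)}$ with $t=\lceil1/(4\eta)\rceil$ gives
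$$
\Pi\,\mathbb E_\omega\mathcal S_\omega\simeq1.\tag{16}
$$

### C. Removing the remaining error

Call a series $\psi=\sum_{\Gamma\ne\emptyset}\psi_\Gamma K^\Gamma$ *small* if

- each $\psi_\Gamma$ has bounded degree and mean zero, and is even in every $z_i$;
- $\|\psi_\Gamma\|_2=O(1)$ for all $\Gamma$; and
- $\|\psi_\Gamma\|_2=O(m^{-1/2})$ for thin $\Gamma$.

The series $\Pi\mathbb E_\omega\mathcal S_\omega-1$ is small, by Lemma B.1 and (16). Its coefficients have mean zero because $\mathbb E_z\mathcal B=1$ and $\mathbb E_z\partial_i^*(\cdot)=0$.

Given a small series $\psi$, expand each $\psi_\Gamma$ in Hermite monomials. Multiply each term by $3^{|J|}\mathbf 1\{\text{all rows of }J\text{ are idle}\}$, where $J$ is the set of rows occurring in that term or in $\Gamma$. Call the result $\psi_\Gamma^\omega$. Then $\mathbb E_\omega\psi_\Gamma^\omega=\psi_\Gamma$ and $\|\psi_\Gamma^\omega\|_2=O(\|\psi_\Gamma\|_2)$.

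Let $W_\Gamma$ be the Wick-ordered version of $\prod_{ij\in\Gamma}(\langle g_i,g_j\rangle/r)$, so that $\mathbb E_g[\mathcal EW_\Gamma]=(K')^\Gamma$. Define
$$
R_i=\sum_\Gamma D_i(\psi_\Gamma^\omega)\,W_\Gamma .
$$
This satisfies (P2) and (P3).

To check (P4), let $\Gamma$ have $j$ edges. Each strand in the Wick expansion of $\mathbb EW_\Gamma^2$ uses an edge from both copies, so $\|W_\Gamma\|_2^2=O(r^{-j})$. Graphs with different row degrees give orthogonal $W_\Gamma$, and only $O(1)$ graphs share the same row degrees. There are $O(m^j)$ thin graphs with $j$ edges. There are only $O(m^{j-1})$ others, since each has at most $j-1$ vertices. By (14),
$$
\sum_i\|R_i\|_2^2=O\Big(\sum_{j\le\ell}(m^j\cdot m^{-1}+m^{j-1})r^{-j}\Big)=O(\epsilon_\ell^2).
$$

With this choice of the $R_i$,
$$
\mathcal T_\omega=\sum_\Gamma(K')^\Gamma\Big(\psi_\Gamma^\omega\mathcal S_\omega-\sum_iD_i(\psi_\Gamma^\omega)\,\partial_i\mathcal S_\omega\Big).
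$$
Each coefficient receives contributions from $O(1)$ graphs $\Gamma$. Each contribution has norm $O(\|\psi_\Gamma\|_2)$. This follows from Lemma B.1, (11), (14), Cauchy–Schwarz, and the bound $\sum_i\|\partial_iF\|_2^2\le\deg(F)\|F\|_2^2$. Only thin $\Gamma$ contribute to thin monomials. Hence the linear map $\psi\mapsto\Pi\mathbb E_\omega\mathcal T_\omega$ sends small series to small series.

Suppose that $\psi$ has only terms of order $j$. Since $\mathcal S_\omega$ has constant term $1$, the image of $\psi$ has no terms of lower order, and its part of order $j$ is $\Pi\sum_\Gamma\psi_\Gamma(K')^\Gamma$. On each sequence of row degrees, this multiplies the coefficients of $\psi$ by a real matrix $I+O(1/r)$, which has a bounded inverse.

We can therefore cancel the order-$j$ part of any small series without changing lower orders, and the remainder stays small. Apply this to $\Pi\mathbb E_\omega\mathcal S_\omega-1$ for $j=1,\dots,\ell$, and add the corrections. This gives a small $\psi$ for which (13) holds exactly.

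### D. Making the density nonnegative

All estimates below are uniform in $\omega$. Put $s=(\sigma/\epsilon_\ell)^{1/2}$. If the constant in Theorem 2.3 is large enough, the tail probabilities in (11) at level $cs$ are negligible.

Let $\Omega$ be the event that $\mathbb E[V_i^2\mid\text{source rows}]\le s^2\epsilon_\ell^2$ for every $i$. By (P4) and (11), its complement has negligible probability. Let $\Lambda'=\Lambda$ on $\Omega$ and $\Lambda'=1$ elsewhere. Then $\mathbb E_\xi\Lambda'=1$.

Given the source rows, the factors of $\Lambda$ are independent. On $\Omega$, each has the form $1+Z$, where $Z$ is a polynomial of mean zero and conditional norm $O(1/s)$. Thus $\mathbb E|1+Z|-1$ is negligible. Multiplying over at most $m+1$ factors shows that $\mathbb E|\Lambda'|-1$ is negligible. So the negative part $\Lambda'_-$ has negligible mean.

For a set $J$ of at most $2\ell$ rows, let $\Lambda_J$ be $\Lambda$ with the sink factors outside $J$ deleted. It has bounded $L^4$ norm. By the same conditional independence, every function $F\ge0$ of $(G_i,\xi_i)_{i\in J}$ satisfies
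$$
\mathbb E[F|\Lambda'|]\le2\,\mathbb E[F(1+|\Lambda_J|)]=O(\|F\|_2).\tag{17}
$$

Let $J$ be the set of rows occurring in $\Phi$. The average $\bar\Phi$ involves only these rows. For a sink $i\notin J$, integration over $g_i$ removes its factor, by (P1). Hence
$$
\mathbb E[\bar\Phi\,h\,\Lambda\mathbf 1_{\Omega^c}]=\mathbb E[\bar\Phi\,h\,\Lambda_J\mathbf 1_{\Omega^c}].
$$
This is negligible by Hölder's inequality, as is $\mathbb E[\bar\Phi h\mathbf 1_{\Omega^c}]$. Since $\mathbb E[\bar\Phi h\Lambda]=0$ by (13), the expectation $\mathbb E[\bar\Phi h\Lambda']$ is negligible.

Finally, use the probability density
$$
\Lambda''=\Lambda'_+/\mathbb E_\xi\Lambda'_+ .
$$
Because $\mathbb E_\xi\Lambda''=1$, the matrix $G$ remains exactly Gaussian. Also $\Lambda''\le|\Lambda'|$ and $\mathbb E_\xi|\Lambda''-\Lambda'|=2\mathbb E_\xi\Lambda'_-$. Therefore
$$
\big|\mathbb E[\bar\Phi\,h\,(\Lambda''-\Lambda')]\big|\le2\,(\mathbb E\Lambda'_-)^{1/2}\big(\mathbb E[\bar\Phi^2|\Lambda'|]\big)^{1/2},
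$$
which is negligible by (17). This proves (ii).

For (i), apply (17) to the indicator of $\max(|z_i|,|\xi_i|)>\log m$, and take a union bound over $i$. Outside an event of negligible probability,
$$
\|y-|z|\|_\infty\le(\sigma+\sigma^2)\log m\le\epsilon/2 .
$$
This completes the proof of Lemma 4.1. ∎
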